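# SHARP LIMITS ON THE GLOBAL CONVERGENCE OF A TRUNCATED THREE-TERM DAI-LIAO CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (Commun. Math. Sci., 2023) states that a three-term Dai-Liao method, with its conjugate gradient parameter truncated at zero, converges globally for general functions under the strong Wolfe line search. We show that this statement is false for all line search constants $0<\rho<\sigma<1$, and we find a sharp replacement. If the level set is bounded, the gradient is Lipschitz continuous and all directions are descent directions, then
$$\liminf_{k\to\infty}\|g_k\|\le \frac{\sigma}{1+2\sigma}\limsup_{k\to\infty}\|g_k\|.$$
For suitable strong Wolfe steps on a coercive polynomial of degree eight in two variables, equality holds with both sides positive. If the line search may overshoot by a relative slope $\sigma_k\in[0,\sigma]$ at iteration $k$, the same assumptions guarantee $\liminf\|g_k\|=0$ if and only if $\sigma_k\to0$. In particular, the method can fail when all steps outside an arbitrarily sparse infinite set end at the first local minimizer along the search ray. For uniformly convex functions and $\rho<1/2$, the threshold on the condition number for descent is $17+12\sqrt2$, whatever the value of $\sigma$.

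**Keywords.** Conjugate gradient; Dai-Liao method; truncation; sufficient descent; global convergence; counterexample.

**AMS subject classifications.** 65K05; 90C26; 90C30.

## 1. Introduction

Consider the unconstrained problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\quad k\ge0, \tag{1.2}$$
with $d_0=-g_0$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step-length $\alpha_k>0$ is required to satisfy the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\rho\, g_k^{\mathrm T}s_k, \tag{1.3}$$
$$|g_{k+1}^{\mathrm T}d_k|\le-\sigma g_k^{\mathrm T}d_k, \tag{1.4}$$
where $0<\rho<\sigma<1$. For general functions, global convergence means
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

Powell [15] showed that (1.5) can fail for the Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) methods. The standard remedy is to replace the coefficient of $d_k$ in $d_{k+1}$ by its positive part. Gilbert and Nocedal [9] proved convergence of the resulting methods under a sufficient descent condition. Dai et al. [6] showed that descent alone suffices for the truncated PRP method, and Dai and Liao [7] carried the technique of [9] over to their conjugacy condition.

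Three-term methods [2, 3, 12, 16] obtain sufficient descent from the formula for the direction. Starting from the matrix of Perry [14], Chen [4] combined a third term with truncation:
$$d_{k+1}=-g_{k+1}+a_k^+d_k+b_ky_k,\qquad a_k^+=\max\{a_k,0\}, \tag{1.6}$$
$$a_k=\frac{g_{k+1}^{\mathrm T}(y_k-ts_k)}{d_k^{\mathrm T}y_k},\qquad b_k=-\frac{g_{k+1}^{\mathrm T}s_k}{s_k^{\mathrm T}y_k}. \tag{1.7}$$
Chen takes $t=1$, and we allow any $t\ge0$. Theorem 3.2 of [4] asserts (1.5) for this method when the level set is bounded and the gradient is Lipschitz continuous. Its proof applies to (1.6), in formulas (3.26) and (3.30) of [4], a sufficient descent inequality established only for the untruncated direction.

In view of [6], one might expect to recover the theorem by assuming descent, by restarting when descent fails, or by taking $\sigma$ small. None of these is enough. We prove the following.

* For uniformly convex functions with condition number below $17+12\sqrt2$, the method has sufficient descent and converges. Above this value, if $t>0$ and $\rho<1/2$, the direction $d_2$ can point uphill on a quadratic in two variables (Theorem 3.1).
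* Under the assumptions of [4], a run consisting of descent directions satisfies $\liminf\|g_k\|\le\frac{\sigma}{1+2\sigma}\limsup\|g_k\|$ (Theorem 3.2).
* This bound cannot be improved for any $\rho$, $\sigma$ or $t$. On a coercive planar polynomial of degree eight, every point of a nonempty open set starts a run that attains it with both sides positive. These runs also occur with the acceleration step used in [4] (Theorem 4.1).
* Overshoot tolerances $\sigma_k\in[0,\sigma]$ guarantee (1.5) for all runs of descent directions, under the same assumptions, exactly when $\sigma_k\to0$. The counterexample is a coercive $C^\infty$ function of three variables on which no step passes over a local maximum (Theorem 4.2 and Corollary 4.1).

The closest earlier examples are those of Powell [15] and Diao [8]. The latter covers the HS method for all Wolfe constants, with unbounded iterates. Both concern untruncated methods and use steps with $g_{k+1}^{\mathrm T}d_k=0$. For such steps (1.6) is the truncated PRP method, which converges on bounded level sets, so a different mechanism is needed. In our examples the third term almost cancels $-g_{k+1}$ after an overshoot. The idea of an orbit that flattens onto a segment comes from [15]. Prescribing an orbit and then interpolating a function is the approach of [5, 8, 11, 15], and Dai [5] gave a polynomial counterexample for the BFGS method.

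Section 2 describes the method and the effect of truncation. Section 3 treats uniformly convex and general functions. Section 4 constructs the nonconvergent runs, and Section 5 concludes.

## 2. The truncated Dai-Liao method

**Algorithm 2.1**

Step 0. Given $x_0$, put $d_0=-g_0$ and $k=0$.

Step 1. If $g_k=0$, stop. If $g_k\ne0$ and $g_k^{\mathrm T}d_k\ge0$, report a breakdown.

Step 2. Select any $\alpha_k>0$ satisfying (1.3) and (1.4), and form $x_{k+1}$ by (1.2).

Step 3. Form $d_{k+1}$ by (1.6) and (1.7), increase $k$ by one and return to Step 1.

An infinite sequence generated in this way is called a *descent run*. We measure the error of a step by its *relative slope*
$$r_k=\frac{g_{k+1}^{\mathrm T}d_k}{|g_k^{\mathrm T}d_k|}\in[-\sigma,\sigma].$$
The step is *exact* if $r_k=0$, and it *overshoots* if $r_k>0$. Note that
$$d_k^{\mathrm T}y_k=(1+r_k)|g_k^{\mathrm T}d_k|>0,\qquad b_k=-\frac{r_k}{1+r_k}. \tag{2.1}$$

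LEMMA 2.1. *The directions of Algorithm* 2.1 *have the following properties.*

(i) *If $a_k\ge0$ or $r_k\le0$, then $g_{k+1}^{\mathrm T}d_{k+1}\le-\|g_{k+1}\|^2$.*

(ii) *If $a_k<0<r_k$, then*
$$d_{k+1}=\frac{r_k}{1+r_k}\Big(g_k-\Big(2+\frac1{r_k}\Big)g_{k+1}\Big). \tag{2.2}$$
*This case occurs, for every $t\ge0$, when $r_k>0$ and $g_{k+1}^{\mathrm T}y_k<0$.*

(iii) *If $r_k=0$, and $v=Ad_k-Bg_{k+1}$ with $A,B>0$ is orthogonal to $y_k$, then $d_{k+1}=v/B$.*

*Proof.* If $a_k\ge0$, then
$$g_{k+1}^{\mathrm T}d_{k+1}=-\|g_{k+1}\|^2-t\frac{(g_{k+1}^{\mathrm T}s_k)^2}{s_k^{\mathrm T}y_k}.$$
If $a_k<0$, then $d_{k+1}=-g_{k+1}+b_ky_k$, so
$$g_{k+1}^{\mathrm T}d_{k+1}=-\|g_{k+1}\|^2-\frac{(g_{k+1}^{\mathrm T}s_k)(g_{k+1}^{\mathrm T}y_k)}{s_k^{\mathrm T}y_k}. \tag{2.3}$$
If also $r_k\le0$, then $g_{k+1}^{\mathrm T}y_k<tg_{k+1}^{\mathrm T}s_k\le0$, and (i) follows. Part (ii) follows from (1.7) and (2.1). In (iii) we have $b_k=0$ and $a_k=A/B>0$. □

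REMARK 2.1. The algorithm of [4] includes the acceleration scheme of Andrei [1]. This scheme takes a trial Wolfe step $\hat\alpha_k$, with relative slope $\hat r_k$, and moves to
$$x_{k+1}=x_k+\frac{\hat\alpha_k}{1+\hat r_k}d_k. \tag{2.4}$$
The analysis in [4] treats the step actually taken as a Wolfe step, as Algorithm 2.1 does. Theorem 4.1 covers both versions.

## 3. Convergence analysis

We work under the hypotheses of [4].

**Assumption A.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on a neighborhood of $\Omega$.

Under this assumption $\|g_k\|$ is bounded by a constant $\Gamma$, and every descent run satisfies Zoutendijk's condition [17]
$$\sum_{k\ge0}\frac{(g_k^{\mathrm T}d_k)^2}{\|d_k\|^2}<\infty. \tag{3.1}$$
The next lemma is a short form of the argument of Gilbert and Nocedal [9].

LEMMA 3.1. *Under Assumption* A, *every descent run satisfies $\liminf_{k\to\infty}|g_k^{\mathrm T}d_k|=0$.*

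*Proof.* Otherwise $|g_k^{\mathrm T}d_k|\ge c>0$ for all $k$, and (3.1) gives $\|d_k\|\to\infty$. Write $d_{k+1}=w_k+a_k^+d_k$. By (2.1), there is a constant $C$ such that
$$\|w_k\|\le C,\qquad a_k^+\le\frac{\Gamma(L+t)}{(1-\sigma)c}\|s_k\|\le C\|s_k\|.$$
Put $u_k=d_k/\|d_k\|$. For large $k$ we obtain $a_k^+>0$ and
$$\|u_{k+1}-u_k\|\le\frac{2C}{\|d_{k+1}\|}\to0,\qquad \|d_{k+1}\|\le2C\|s_k\|\|d_k\|.$$
Let $D$ be the diameter of $\Omega$, and fix an integer $N\ge4CD$. For large $k$ we have $u_i^{\mathrm T}u_k\ge1/2$ whenever $k\le i<k+N$. Hence
$$\sum_{i=k}^{k+N-1}\|s_i\|\le2u_k^{\mathrm T}(x_{k+N}-x_k)\le2D.$$
The arithmetic-geometric mean inequality gives $\|d_{k+N}\|\le(4CD/N)^N\|d_k\|\le\|d_k\|$ for all large $k$. This contradicts $\|d_k\|\to\infty$. □

We first consider uniformly convex functions. The two-term PRP method is known to be able to lose descent on such functions under the strong Wolfe conditions; see [10]. For (1.6) the threshold can be found exactly.

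THEOREM 3.1. *Let $0<\mu\le L$, $\kappa=L/\mu$ and $c=2\sqrt\kappa/(\kappa+1)$.*

(i) *Suppose that $\kappa<17+12\sqrt2$, and that $f$ is uniformly convex with modulus $\mu$ and has an $L$-Lipschitz gradient on $\mathbb R^n$. Then $c>1/3$, and Algorithm* 2.1 *satisfies*
$$g_k^{\mathrm T}d_k\le-\frac{3c-1}{2c}\|g_k\|^2. \tag{3.2}$$
*It either stops at the minimizer or has $g_k\to0$.*

(ii) *Suppose that $\kappa>17+12\sqrt2$, $t>0$ and $\rho<1/2$. Let $f(x)=\frac12x^{\mathrm T}Ax$ with $A=\operatorname{diag}(\mu,L)$. There are a starting point and two strong Wolfe steps, with $|r_0|$ and $|r_1|$ arbitrarily small, such that $g_2^{\mathrm T}d_2>0$.*

*Proof.* The number $c$ decreases in $\kappa\ge1$ and equals $1/3$ at $\kappa=17+12\sqrt2$.

(i) By [13, Theorem 2.1.12],
$$s_k^{\mathrm T}y_k\ge\frac{\mu L\|s_k\|^2+\|y_k\|^2}{\mu+L}\ge c\|s_k\|\|y_k\|.$$
Every eigenvalue of $\frac12(s_ky_k^{\mathrm T}+y_ks_k^{\mathrm T})$ is at least $\frac12(s_k^{\mathrm T}y_k-\|s_k\|\|y_k\|)$. Thus (3.2) follows from (2.3) and Lemma 2.1(i). For an infinite run, Lemma 3.1 gives (1.5). Since $f(x_k)$ decreases and $f$ is uniformly convex, the iterates converge to the minimizer.

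(ii) Choose $x_0$ with $g_0=(\sqrt L,\sqrt\mu)^{\mathrm T}$. The exact first step is $\alpha_0^*=(L+\mu)/(2L\mu)$. It gives $a_0>0$ and
$$x_1^*=\frac{L-\mu}{2L\mu}(\sqrt L,-\sqrt\mu)^{\mathrm T},\qquad d_1^*=-\frac{L+\mu}{2}x_1^*.$$
The exact second step $\alpha_1^*=2/(L+\mu)$ therefore reaches the origin.

Near $(\alpha_0^*,\alpha_1^*)$ we still have $a_0>0$, so $x_2$ is a smooth function of $(\alpha_0,\alpha_1)$. Moreover,
$$y_0^{\mathrm T}d_1=-\Big(t+\frac{\|y_0\|^2}{s_0^{\mathrm T}y_0}\Big)g_1^{\mathrm T}s_0=-\Big(t+\frac{L+\mu}2\Big)g_1^{\mathrm T}s_0.$$
Since $s_0=-\alpha_0g_0$ and $y_0=As_0$, it follows that
$$(Ag_0)^{\mathrm T}x_2=\Big(1-\alpha_1\Big(t+\frac{L+\mu}2\Big)\Big)g_0^{\mathrm T}g_1.$$
At $(\alpha_0^*,\alpha_1^*)$, the derivative of this expression with respect to $\alpha_0$ is $4tL\mu/(L+\mu)\ne0$. At the same point, $\partial x_2/\partial\alpha_1=d_1^*$ is nonzero and orthogonal to $Ag_0$. Hence $(\alpha_0,\alpha_1)\mapsto g_2$ is a local diffeomorphism onto a neighborhood of zero. As $\rho<1/2$, all step-lengths near the exact ones satisfy (1.3) and (1.4).

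Let $\hat s$ and $\hat y$ be the unit vectors along $d_1^*$ and $Ad_1^*$. Then $\hat s^{\mathrm T}\hat y=c$. Choose the steps so that $g_2=\varepsilon(\hat s-\hat y)$, with $\varepsilon>0$ small. Then $g_2^{\mathrm T}s_1>0>g_2^{\mathrm T}y_1$, so $a_1<0$. By (2.3), as $\varepsilon\to0$,
$$\frac{g_2^{\mathrm T}d_2}{\|g_2\|^2}\to-1+\frac{(1-c)^2}{2(1-c)c}=\frac{1-3c}{2c}>0.\qquad\square$$

For general functions, descent must therefore be assumed or enforced. With descent assumed, the hypotheses of [4, Theorem 3.2] give the following conclusion.

THEOREM 3.2. *Suppose that Assumption* A *holds. For a descent run, put $r_k^+=\max\{r_k,0\}$ and $\bar r=\limsup_{k\to\infty}r_k^+$. Then*
$$\liminf_{k\to\infty}\|g_k\|\le\frac{\bar r}{1+2\bar r}\limsup_{k\to\infty}\|g_k\|\le\frac{\sigma}{1+2\sigma}\limsup_{k\to\infty}\|g_k\|. \tag{3.3}$$

*Proof.* If $a_k<0<r_k$, then (2.2) gives
$$-g_{k+1}^{\mathrm T}d_{k+1}\ge\frac{1+2r_k}{1+r_k}\|g_{k+1}\|\Big(\|g_{k+1}\|-\frac{r_k}{1+2r_k}\|g_k\|\Big).$$
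At all other iterations, $-g_{k+1}^{\mathrm T}d_{k+1}\ge\|g_{k+1}\|^2$. If the first inequality in (3.3) failed, both lower bounds would exceed a positive constant for large $k$, contrary to Lemma 3.1. The second inequality holds because $\bar r\le\sigma$. □

REMARK 3.1. Suppose in addition that $f$ is convex with an $L$-Lipschitz gradient on $\mathbb R^n$. Then $\|y_k\|^2\le Ls_k^{\mathrm T}y_k\le2L|g_k^{\mathrm T}s_k|\to0$ by (1.3). Since
$$-g_{k+1}^{\mathrm T}d_{k+1}\ge\|g_{k+1}\|^2-|b_k|\|g_{k+1}\|\|y_k\|,$$
Lemma 3.1 gives (1.5) for every descent run. In one variable, (1.5) follows from (3.1) without convexity. The examples below are accordingly nonconvex, and the first has the smallest possible dimension.

## 4. Nonconvergent examples

Each step in this section is either exact or of the kind described in the last sentence of Lemma 2.1(ii). The runs therefore do not depend on $t\ge0$, and $t$ may even vary with $k$. In particular, the examples also apply when the directions of [2, 3] are truncated as in (1.6).

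### Part 1. A polynomial in two variables

Put $R=2+1/\sigma$. For $\beta\in(0,1)$, let $h$ be the odd cubic polynomial with $h(\beta)=-R$ and $h(1)=-1$. For $K>0$, define
$$f(u,v)=W(u)+vh(u)+v^2\big(1+K(1-u^2)^2\big),\qquad W(u)=(u^2-1)^2(u^2-\beta^2)^2. \tag{4.1}$$
This polynomial has degree eight and satisfies $f(-x)=f(x)$. It is coercive because $f\ge W-h^2/2+v^2/2$. Thus Assumption A holds for every starting point.

THEOREM 4.1. *Let $0<\rho<\sigma<1$. There are $\beta$, $K$ and a nonempty open set $U\subset\mathbb R^2$ with the following property. Every $x_0\in U$ starts a descent run for* (4.1) *whose accumulation points are $(\pm\beta,0)$ and $(\pm1,0)$, and for which*
$$\|g_{2j}\|\to1,\qquad\|g_{2j+1}\|\to2+\frac1\sigma. \tag{4.2}$$
*Hence* (1.5) *fails, and equality holds throughout* (3.3). *The same run is produced by the accelerated iteration* (2.4) *from suitable strong Wolfe trial steps with $\hat r_k\to0$.*

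The run moves back and forth along the $u$-axis. Each passage consists of an exact step followed by an overshoot, after which the truncation reverses the direction. We first analyze one passage.

Fix $\nu>0$ such that $W''$ has no zero within distance $\nu$ of the nondegenerate critical points $0,\pm\beta,\pm1$ of $W$. For $i\in\{0,1\}$, a *state of type $i$* is a point $x=(u,v)$ with $|u+i|\le\nu$, together with a descent direction $d$ whose first component is positive. Its coordinates $(\varepsilon,z,m)$, with $\varepsilon>0$, are defined by
$$d\in\mathbb R_{>0}(1,-\varepsilon m),\qquad g(x)^{\mathrm T}(1,-\varepsilon m)=-\varepsilon,\qquad v=\varepsilon z. \tag{4.3}$$
Type 0 is used only for the starting point. Put
$$\delta=\frac R{R+i},\quad m'=m-\frac1{R+i},\quad z'=z-(\beta+i)m,\quad Z=(1-\beta)m'-z',\quad P=\sigma\delta-m'.$$
We call $(z,m)$ *admissible* for type $i$ if
$$z'<0,\qquad Z>0,\qquad P>0,\qquad -Rz'-Z>\rho(1-\beta)\delta, \tag{4.4}$$
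and, when $i=1$, also
$$z+Rz'>\rho(1+\beta). \tag{4.5}$$
These conditions are open and do not involve $K$.

LEMMA 4.1. *Fix $\beta$, a type $i$, a compact set $\mathcal C$ of admissible pairs and a compact set $I\subset(-\infty,1)$. For every sufficiently large $K$ there is $\varepsilon_0>0$ such that the following holds. Let a state of type $i$ have $\varepsilon\le\varepsilon_0$ and $(z,m)\in\mathcal C$, and let $\hat m\in I$. Then Algorithm* 2.1 *can take two steps from this state, to*
$$x'=(\beta,0)+O(\varepsilon)\quad\text{and}\quad x''=(1,0)+O(\varepsilon),$$
*and produce a direction $d''$ such that $(-x'',-d'')$ is a state of type* 1 *with coordinates*
$$\frac{\varepsilon^+}{\varepsilon}=\frac P{1-\hat m}+O(\sqrt\varepsilon),\qquad (z^+,m^+)=\Big((1-\hat m)\frac ZP,\ \hat m\Big)+O(\sqrt\varepsilon). \tag{4.6}$$
*Both steps also arise from* (2.4) *with strong Wolfe trial steps satisfying $|\hat r|\le\sqrt\varepsilon$. The implied constants may depend on $K$ but are uniform on $\mathcal C\times I$.*

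*Proof.* We use
$$f_u=W'(u)+vh'(u)+O(v^2),\qquad f_v=h(u)+2v\big(1+K(1-u^2)^2\big). \tag{4.7}$$
By (4.3), $f_u(x)=O(\varepsilon)$. Hence $W'(u)=O(\varepsilon)$, so $u=-i+O(\varepsilon)$ and $f_v(x)=i+O(\varepsilon)$.

On a line whose height and slope are $O(\varepsilon)$, the restriction of $f$, as a function of $u$, differs from $W$ by $O(\varepsilon)$ in $C^2[-2,2]$. Its derivative is therefore strictly increasing near $\beta$ and near $1$. It takes any prescribed value of size $O(\varepsilon)$ within $O(\varepsilon)$ of each of these two points.

*The first step.* Let $x'=(u',v')$ be the stationary point of $f$ on the search line with $u'=\beta+O(\varepsilon)$. Then
$$v'=\varepsilon z'+O(\varepsilon^2),\qquad f(x')=-\varepsilon Rz'+O(\varepsilon^2),$$
$$g(x')=\big(-\varepsilon Rm+O(\varepsilon^2),\ -R+O(\varepsilon)\big).$$
Condition (1.3) asks for a decrease of $\rho\varepsilon(\beta+i)+O(\varepsilon^2)$. For $i=1$ it follows from $f(x)=\varepsilon z+O(\varepsilon^2)$ and (4.5). For $i=0$ it follows from $f(x)=\beta^4+O(\varepsilon)$.

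With $y=g(x')-g(x)$, we have $g(x')^{\mathrm T}y=R(R+i)+O(\varepsilon)>0$. The new direction is thus
$$d'=-g(x')+\frac{g(x')^{\mathrm T}y}{\varepsilon}(1,-\varepsilon m).$$
It is a positive multiple of a vector $(1,-\varepsilon m'+O(\varepsilon^2))$. The derivative of $f$ at $x'$ along this vector is $-\varepsilon\delta+O(\varepsilon^2)<0$.

*The second step.* For $r\in[-\sigma,\sigma]$, let $x''(r)=(u''(r),v''(r))$ be the point of the new search line near $(1,0)$ with relative slope $r$. The function $u''(r)=1+O(\varepsilon)$ is continuous and strictly increasing, and
$$v''(r)=-\varepsilon Z+O(\varepsilon^2),\qquad f(x''(r))=\varepsilon Z+O(\varepsilon^2),$$
$$g(x''(r))=\big(\varepsilon(r\delta-m')+O(\varepsilon^2),\ -1+O(\varepsilon)\big). \tag{4.8}$$
By the last inequality in (4.4), all these points satisfy (1.3). Also,
$$g(x'')^{\mathrm T}\big(g(x'')-g(x')\big)=1-R+O(\varepsilon)<0.$$
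For $r>0$, Lemma 2.1(ii) shows that the next direction is a positive multiple of
$$D(r)=(D_u(r),D_v(r))=g(x')-(2+1/r)\,g(x''(r)).$$
For $\sigma-\sqrt\varepsilon\le r\le\sigma$, we have
$$D_u(r)=-\varepsilon R\,\frac{\sigma R+1}{R+i}+O(\varepsilon^{3/2})<0,\qquad D_v(r)=\frac1r-\frac1\sigma+O(\varepsilon). \tag{4.9}$$

*The choice of the overshoot.* We need the sign of $D_v(\sigma)$. At $r=\sigma$, the first formula in (4.7) gives
$$u'-\beta=-\varepsilon\frac{Rm+z'h'(\beta)}{W''(\beta)}+O(\varepsilon^2),\qquad u''-1=\varepsilon\frac{P+Zh'(1)}{W''(1)}+O(\varepsilon^2).$$
Substitution into the second formula in (4.7) yields
$$D_v(\sigma)=\varepsilon\big(2K(1-\beta^2)^2z'+E(z,m)\big)+O(\varepsilon^2),$$
where $E$ is an affine function that does not depend on $K$. Since $z'<0$ on the compact set $\mathcal C$, the coefficient of $\varepsilon$ is at most $-1$ for large $K$.

It follows that $D_v/|D_u|$ is below a negative constant at $r=\sigma$. By (4.9), its value at $r=\sigma-\sqrt\varepsilon$ tends to $+\infty$ as $\varepsilon\to0$. We may therefore choose $r\in(\sigma-\sqrt\varepsilon,\sigma)$ with
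$$\frac{D_v(r)}{|D_u(r)|}=M:=\frac{\varepsilon P\hat m}{1-\hat m}.$$
For this $r$, the vector $-d''$ is a positive multiple of $(1,-M)$. From $g(-x'')=-g(x'')$ and (4.8),
$$\varepsilon^+=-g(-x'')^{\mathrm T}(1,-M)=\varepsilon P+M+O(\varepsilon^{3/2})>0.$$
Together with $z^+=-v''/\varepsilon^+$ and $m^+=M/\varepsilon^+$, this proves (4.6).

*Acceleration.* The first step is exact, so (2.4) leaves it unchanged. For the second step we need $\hat r$ such that
$$\frac{u''(\hat r)-u'}{1+\hat r}=u''(r)-u'.$$
At $\hat r=0$ the left side is the smaller one, since $u''$ is increasing. At $\hat r=-\sqrt\varepsilon$ it is the larger one, since $u''-u'=1-\beta+O(\varepsilon)$. A solution therefore exists between these values. □

*Proof of Theorem* 4.1. We choose the parameters, then a set of states that the passages preserve, and finally the starting points.

*Parameters.* Put
$$\theta=\frac{\sigma R+1}{R+1}\in(\sigma,1),\qquad\eta=\frac{1-\beta}{R+1}.$$
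For type 1 we have $P=\theta-m$ and $Z=2m-z-\eta$. Since $\theta>\rho$, we can fix $q\in(0,1/4)$ so small that
$$m_*:=\frac{\theta-q}{1-q}\in(0,1),\qquad m_*\frac{1-Rq}{1+q}>\rho. \tag{4.10}$$
Let $z_*=(2m_*-\eta)/(1+q)$ and $\zeta_*=z_*/(1-m_*)$. At $(z_*,m_*)$,
$$P=q(1-m_*),\qquad Z=qz_*,\qquad Z/P=\zeta_*.$$
For type 0 we have $P=\sigma+1/R-m$ and $Z=m-z-(1-\beta)/R$. The relation $Z=\zeta_*P$ then holds at $(0,m_\circ)$, where
$$m_\circ=\frac{\zeta_*(\sigma+1/R)+(1-\beta)/R}{1+\zeta_*}.$$
All these expressions are continuous at $\beta=1$. At that value, both pairs satisfy $z'=-Z<0$ and $P>0$, which implies (4.4). For $(z_*,m_*)$, condition (4.5) reduces to (4.10). Hence we can fix $\beta<1$ such that both pairs are admissible for their types.

*An invariant set.* Define
$$\hat m(\zeta)=\frac{\zeta+\zeta_*\theta+\eta}{2+\zeta+\zeta_*},\qquad S(\zeta)=\big(\zeta(1-\hat m(\zeta)),\ \hat m(\zeta)\big).$$
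The point $S(\zeta)$ is the unique solution of $z=\zeta(1-m)$ and the type 1 equation $Z=\zeta_*P$. In particular, $S(\zeta_*)=(z_*,m_*)$.

Take a closed disc $\mathcal C_1$ of admissible type 1 pairs, centered at $(z_*,m_*)$. Make it so small that $\tilde m<1$ and $P(z,m)/(1-\tilde m)\le1/3$ for all $(z,m),(\tilde z,\tilde m)\in\mathcal C_1$. Take a compact interval $J$, with $\zeta_*$ in its interior, such that $S(J)\subset\operatorname{int}\mathcal C_1$. The open set
$$\mathcal O=\{(z,m)\in\operatorname{int}\mathcal C_1:\ Z/P\in\operatorname{int}J\}$$
contains the compact set $S(J)$. Take also a closed disc $\mathcal C_0$ of admissible type 0 pairs, centered at $(0,m_\circ)$, on which $Z/P\in J$.

Let $K$ be large enough for Lemma 4.1 to apply to $\mathcal C_0$ and $\mathcal C_1$ with $I=\hat m(J)$. Consider a state of type 0 with pair in $\mathcal C_0$, or of type 1 with pair in $\mathcal O$. Apply the lemma with $\hat m=\hat m(Z/P)$. The new pair is $S(Z/P)+O(\sqrt\varepsilon)$, which lies in $\mathcal O$ for small $\varepsilon$. Moreover, $\varepsilon^+=O(\varepsilon)$ for type 0, and $\varepsilon^+\le\varepsilon/2$ for type 1.

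Since $f$ is even, the algorithm commutes with $x\mapsto-x$. The passage can therefore be repeated indefinitely from any such state with small $\varepsilon$, and $\varepsilon\to0$. The iterates approach $(\beta,0)$, $(1,0)$, $(-\beta,0)$ and $(-1,0)$ in turn. The gradient norms at these points are $R,1,R,1$. This gives (4.2) for a run that begins with type 0, and the trial steps of Lemma 4.1 satisfy $\hat r_k\to0$.

*Starting points.* The origin is a stationary point of $f$. As $W''(0)<0$, the determinant of the Hessian there is
$$\Delta=2(1+K)W''(0)-h'(0)^2<0.$$
Thus $g$ is a diffeomorphism near the origin. For small $\varepsilon>0$ and $m$ near $m_\circ$, define $x_0$ near the origin by
$$g(x_0)=-\frac{\varepsilon}{1+\varepsilon^2m^2}(1,-\varepsilon m).$$
Then $(x_0,-g_0)$ is a state of type 0 with coordinates $(\varepsilon,z,m)$, where $z=h'(0)/\Delta+O(\varepsilon)$. Since $h'(0)/\Delta\to0$ as $K\to\infty$, we may fix $K$ so large that $(h'(0)/\Delta,m_\circ)\in\operatorname{int}\mathcal C_0$. All sufficiently small $\varepsilon$ and all $m$ in an open interval around $m_\circ$ then give suitable starting points. The map $(\varepsilon,m)\mapsto g(x_0)$ is a local homeomorphism, so these points form an open set $U$. □

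### Part 2. Arbitrarily rare overshoots

In Part 1 every second step overshoots, and the steps pass over local maxima along the search lines. In three variables neither feature is needed. The auxiliary notation below is independent of Part 1.

THEOREM 4.2. *Let $0<\rho<\sigma<1$, and let $\sigma_k\in[0,\sigma]$ satisfy $\bar\sigma:=\limsup_{k\to\infty}\sigma_k>0$. There are a coercive function $f\in C^\infty(\mathbb R^3)$ and a descent run such that $0\le r_k\le\sigma_k$ for all $k$, and*
$$\liminf_{k\to\infty}\|g_k\|=1,\qquad\limsup_{k\to\infty}\|g_k\|=2+\frac1{\bar\sigma}. \tag{4.11}$$
*For every $k$, the function $\alpha\mapsto f(x_k+\alpha d_k)$ has exactly one stationary point in $[0,\alpha_k]$, and its second derivative there is positive.*

*Proof.* Write points of $\mathbb R^3$ as $(w,z)$ with $w\in\mathbb R^2$. The run will follow an almost horizontal zigzag, with almost vertical gradients.

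*Step 1. The zigzag.* Put $k_{-1}=-1$. Choose indices $k_0<k_1<\cdots$ such that $N_j=k_j-k_{j-1}-1\ge2$, $\sigma_{k_j}>0$ and $\sigma_{k_j}\to\bar\sigma$. Define
$$R_j=2+\frac1{\sigma_{k_j}}+2^{-j},\qquad H(w)=1+(1-w_1^2)\sup_jR_j,\qquad V_j=((-1)^j,2^{-j}).$$
The segment $[V_j,V_{j+1}]$ is called *leg $j$*. Let $e_j$ be its unit direction and $\ell_j$ its length. Then $c_j:=-e_j^{\mathrm T}e_{j+1}\in(0,1)$.

Parametrize leg $j$ by arc length $\xi$. We omit the index $j$ where possible. Choose nodes
$$0=\xi_0<\xi_1<\dots<\xi_N<\ell/2,\qquad\xi_{N+1}=\ell,$$
at which the values $h_i$ of $H$ satisfy
$$1=h_0<h_1<\dots<h_N=R_j,\qquad h_{N+1}=1.$$
The iterate with index $k_{j-1}+1+i$ will lie over node $i$. Thus the last step of the leg has index $k_j$.

Let $1/2\ge\eta_0\ge\eta_1\ge\cdots>0$ be a sequence tending to zero, to be specified in Step 4. Below, $C_j$ denotes constants that depend on $j$ and the data just fixed, but not on this sequence.

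*Step 2. Directions and gradients.* Step $i$ of leg $j$ will be taken along $v_i=(e_j,-m_i)$, and the derivative of $f$ along $v_i$ at its start will be $-\delta_i$. We determine these numbers backwards.

Let $(m^+,\delta^+)$ stand for the pair $(m_0,\delta_0)$ of the next leg. For a parameter $\lambda>0$, put $\gamma=1-\lambda m^+$ and define $r$, $m_{N-1}$, $\delta_N$ and $p$ by
$$2+\frac1r=\frac{h_N}{\gamma},\qquad m_{N-1}=\frac{\delta^+-m^+-\lambda}{c_j\gamma}, \tag{4.12}$$
$$\delta_N=\frac{\lambda(c_j-m^+m_{N-1})}{r+1/h_N},\qquad p=\gamma m_{N-1}e_j-\lambda e_{j+1}. \tag{4.13}$$
The remaining numbers are given by
$$\delta_{i-1}=\Big(1-\frac{h_{i-1}}{h_i}\Big)\delta_i,\qquad m_i-m_{i-1}=\frac{\delta_i}{h_i},\qquad1\le i\le N. \tag{4.14}$$
If $\lambda$ is small enough, then for all $(m^+,\delta^+)\in[-\lambda,\lambda]^2$,
$$0<r\le\sigma_{k_j},\qquad0<\delta_0<\dots<\delta_N,\qquad |m_i|,\ \delta_i,\ \|p\|\le C_j\lambda.$$
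Put $\lambda_{-1}=1$, and successively choose such values $\lambda=\lambda_j$ with $C_j\lambda_j\le\min\{\eta_j,\lambda_{j-1}\}$.

Formulas (4.12)-(4.14) then define a continuous map $(m^+,\delta^+)\mapsto(m_0,\delta_0)$ from $[-\lambda_j,\lambda_j]^2$ to $[-\lambda_{j-1},\lambda_{j-1}]^2$. For each $J$, the sequences of pairs that are compatible with the first $J$ of these maps form a nonempty compact subset of the product of the squares. These subsets are nested, so some sequence is compatible with all the maps. Fix such a sequence.

We prescribe the gradients
$$G_i=h_i(m_{i-1}e_j,1)\quad(1\le i\le N),\qquad G_{N+1}=(p,1). \tag{4.15}$$
For $j\ge1$, let $G_0$ be the last gradient of the preceding leg. From (4.12)-(4.14),
$$G_i^{\mathrm T}v_{i-1}=0,\qquad G_i^{\mathrm T}v_i=-\delta_i\qquad(1\le i\le N), \tag{4.16}$$
$$G_{N+1}^{\mathrm T}v_N=r\delta_N,\qquad G_{N+1}^{\mathrm T}(e_{j+1},-m^+)=-\delta^+. \tag{4.17}$$
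In particular, $G_0^{\mathrm T}v_0=-\delta_0$ on every leg $j\ge1$. For $1\le i\le N$ with $(j,i)\ne(0,1)$, it follows that
$$G_{i-1}^{\mathrm T}v_i=-\delta_{i-1}-h_{i-1}\delta_i/h_i=-\delta_i.$$
On leg 0, put $G_0=-\tau v_0$ with $\tau=\delta_1/(v_0^{\mathrm T}v_1)>0$. Then $G_0^{\mathrm T}v_1=-\delta_1$ there too, and $-G_0$ points along $v_0$.

We check that the algorithm generates these directions. For $1\le i\le N$, we have shown that $v_i$ is orthogonal to $G_i-G_{i-1}$. The vectors $v_{i-1}$ and $G_i$ form an orthogonal basis of a plane containing $v_i$, and $v_i^{\mathrm T}v_{i-1}>0>v_i^{\mathrm T}G_i$. By Lemma 2.1(iii), the direction at node $i$ is a positive multiple of $v_i$.

The last step of the leg has relative slope $r>0$. Since $h_N>3$ and $\eta_j\le1/2$,
$$G_{N+1}^{\mathrm T}(G_{N+1}-G_N)\le1+\eta_j^2-h_N(1-\eta_j^2)<0.$$
By Lemma 2.1(ii), the next direction is a positive multiple of
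$$G_N-\frac{h_N}{\gamma}G_{N+1}=\frac{h_N\lambda}{\gamma}(e_{j+1},-m^+).$$
This is the required first direction of the next leg.

*Step 3. Values along the path.* Let $\zeta$ be the continuous function on the zigzag that has slope $-m_i$ on $[\xi_i,\xi_{i+1}]$ and tends to zero as $j\to\infty$. The path of the iterates is the graph of $\zeta$. On leg $j$,
$$\zeta(\xi)=\zeta(0)-m_0\xi-\sum_{i=1}^N\frac{\delta_i}{h_i}(\xi-\xi_i)_+. \tag{4.18}$$

We now define the values $\phi$ of $f$ on this path. The auxiliary functions depend only on the data of Step 1. Let $\omega$ be a positive multiple of $\prod_{i=0}^{N+1}(\xi-\xi_i)^2$ whose mean on each $[\xi_i,\xi_{i+1}]$ is at least 2. Choose $\xi_*\in(\xi_N,\ell)$ such that $\omega'<0$ on $[\xi_*,\ell)$. Let $\omega_*$ be smooth and nondecreasing, with $\omega_*=0$ on $[0,\xi_*]$ and $\omega_*(\ell)=1$. For $0\le i\le N$, put
$$\omega_i(\xi)=\chi_i(\xi)\Big[(\xi-\xi_i)-\frac1{h_i}\frac{d}{d\xi}\big((\xi-\xi_i)_+H\big)\Big].$$
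Here the $\chi_i\ge0$ are smooth cutoffs equal to 1 near $\xi_i$. Their supports are disjoint, avoid $[\xi_*,\ell]$, and are so small that $\omega_i\le0$. This is possible because the bracket is negative to the left of $\xi_i$ and tends to $-1$ from the right.

Let $\phi$ be continuous, tend to zero as $j\to\infty$, and satisfy between the nodes
$$\phi'=\sum_{i=0}^N\delta_i\omega_i+\delta_N(r\omega_*-\omega). \tag{4.19}$$
The variations of $\zeta$ and $\phi$ on leg $j$ are at most $C_j\eta_j$. We require $C_j\eta_j\le2^{-j}\eta_{j-1}$ for $j\ge1$. Both functions are then well defined, and they are bounded by $(C_j+1)\eta_j$ on leg $j$.

Formula (4.19) has the following consequences.

(a) We have $\phi'(\xi_i+)=-\delta_i$ for $0\le i\le N$, and $\phi'(\ell-)=r\delta_N$.

(b) We have $\phi'(\xi_i-)=0$ and $\phi''(\xi_i-)=\delta_i>0$ for $1\le i\le N$.

(c) Away from the nodes, $\phi'<0$ on $[0,\xi_*]$. On $[\xi_*,\ell)$ we have $\phi''>0$.

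(d) The mean of $\phi'$ on $[\xi_i,\xi_{i+1}]$ is at most $-\delta_N\le-\delta_i$.

Let $\psi_j=\phi-\zeta H$ on leg $j$. Near each interior node, the nonsmooth terms coming from (4.18) and (4.19) cancel. Thus $\psi_j$ is a linear combination of finitely many fixed smooth functions, with coefficients $\delta_i$, $r\delta_N$, $m_0$, $\zeta(0)$ and $\phi(0)$. These coefficients are bounded by $C_j\eta_j$. We extend the fixed functions smoothly to $\mathbb R$.

*Step 4. Smooth extension.* We seek $f$ in the form $zH(w)+\Psi(w)$. Put $\Psi_0(w)=\psi_0(e_0^{\mathrm T}(w-V_0))$. For $j\ge1$, use the affine coordinates $w=V_j-\xi'e_{j-1}+\xi e_j$ and put
$$\Psi_j(w)=\psi_{j-1}(\ell_{j-1}-\xi')+\psi_j(\xi)-\psi_j(0).$$
Since $\psi_{j-1}(\ell_{j-1})=\psi_j(0)$, this function agrees with $\psi_{j-1}$ and $\psi_j$ on their legs.

Fix smooth compactly supported functions $\vartheta_j$ whose sum is 1 on the zigzag, with $\vartheta_j$ supported in the strip $2^{-j-1}<w_2<2^{-j+1}$. This strip meets only the legs adjacent to $V_j$. Hence $\sum_j\vartheta_j\Psi_j$ equals $\psi_j$ on leg $j$, for every $j$.

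At each interior node $w_*$ of leg $j$, add a multiple of $\chi(w)\,n^{\mathrm T}(w-w_*)$. Here $n$ is a unit normal to the leg, and $\chi$ is a fixed cutoff equal to 1 near $w_*$ whose support meets no other node or leg. This term vanishes on the zigzag. Choose the multiple so that the total sum $\Psi$ satisfies
$$\partial_n\Psi(w_*)=-\zeta(w_*)\,\partial_nH(w_*). \tag{4.20}$$
For $j\ge1$, the term $\vartheta_j\Psi_j$ and the corrections on leg $j$ have all derivatives of order at most $j$ bounded by $C_j\eta_{j-1}$. We require $C_j\eta_{j-1}\le2^{-j}$. Each $\eta_j$ is now subject to finitely many positive upper bounds, which involve only fixed data and $\eta_{j-1}$. The sequence can therefore be chosen. The series for $\Psi$ converges with all its derivatives, so $\Psi\in C^\infty(\mathbb R^2)$.

The function $f=zH+\Psi$ equals $\phi$ on the path, and $f_z=h_i$ over node $i$. At an interior node, (b) and (4.20) determine two further independent directional derivatives, and they show that the gradient is $G_i$. At the end of a leg, (a) determines the derivatives along $v_N$ and $(e_{j+1},-m^+)$. Since $e_j$ and $e_{j+1}$ are independent, (4.17) shows that the gradient is $G_{N+1}$.

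*Step 5. The starting point and coercivity.* Take a small ball centered at $x_0$ that meets the path only in its first segment and excludes $x_1$. Let $\chi$ be a smooth radially nonincreasing cutoff supported in this ball and equal to 1 near $x_0$. Replace $f$ by
$$\chi\tilde f+(1-\chi)f,\qquad\tilde f(x)=C+G_0^{\mathrm T}(x-x_0),$$
where $G_0$ belongs to leg 0 and $C$ is large. The gradient at $x_0$ is now $G_0$. Since $\tilde f>f$ in the ball, the derivative along the first segment remains negative before $x_1$. For large $C$, the first step also satisfies (1.3). Finally, use a cutoff to replace $f$ by $\|x\|^2$ far from the bounded path.

By Step 2, the prescribed points follow (1.6), with $0<r_{k_j}\le\sigma_{k_j}$ and $r_k=0$ at all other indices. Property (d) gives (1.3) for the remaining steps, and (a)-(c) give the assertion about stationary points. Since $\eta_j\to0$ and $R_j\to2+1/\bar\sigma$, formula (4.15) gives (4.11). □

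COROLLARY 4.1. *Fix $t\ge0$, $0<\rho<\sigma<1$ and a sequence $\sigma_k\in[0,\sigma]$. The following are equivalent.*

(i) *In every dimension, each descent run that satisfies Assumption* A *and $r_k\le\sigma_k$ for all $k$ also satisfies* (1.5).

(ii) $\sigma_k\to0$.

*Proof.* If (ii) holds, then $\bar r=0$ in Theorem 3.2. If (ii) fails, Theorem 4.2 contradicts (i). □

For example, let $\sigma_k$ be a small positive constant on any infinite set of indices, however sparse, and zero elsewhere. In the run of Theorem 4.2, every step outside that set ends at the first local minimizer along its ray. The gradients nevertheless stay bounded away from zero.

## 5. Conclusions

Truncating the coefficient of $d_k$ while keeping the third term removes the cancellation that gives sufficient descent. For uniformly convex functions, with $t>0$ and $\rho<1/2$, descent is guaranteed below the condition number $17+12\sqrt2$ and can fail above it. For general functions, descent runs satisfy (3.3) under Assumption A, and the constant is attained by a polynomial in two variables. Thus Theorem 3.2 of [4] does not hold as stated. Restarting at nondescent directions does not repair it, since the runs of Section 4 contain none.

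Our examples select particular steps among those that the strong Wolfe conditions allow. They do not show that a given line search code will select these steps, and they do not bear on the numerical results of [4], which concern the untruncated direction.

Two simple repairs are available. One is to forbid overshoots, so that Lemma 2.1(i) and Theorem 3.2 apply. The other is to set $b_k=0$ whenever $a_k<0$, in the spirit of [12]. Then $g_k^{\mathrm T}d_k\le-\|g_k\|^2$ at every iteration, and the proof of Lemma 3.1 gives (1.5) under Assumption A.
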